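# The Algorithmic Barrier for Colouring and Satisfiability in Random Non-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hypergraph colouring and random satisfiability have solutions at densities far beyond the reach of known efficient algorithms. This barrier has been studied at length for constraints of a single size. We locate it for mixtures of sizes. Suppose that a fixed assignment violates $q_kn$ constraints of size $k$ in expectation, and let
$$\Lambda=\max_{K\ge2}\ \frac1{\ln K}\sum_{k\le K}kq_k .$$
If all sizes are large and $\Lambda\le1-\varepsilon$, a nearly linear time algorithm finds a solution, whatever the mixture. If the sizes are large, occupy a bounded number of dyadic scales, and $\Lambda\ge1+\varepsilon$, then every stable algorithm fails, including every polynomial of degree $o(n)$. For arbitrary mixtures, the same failure occurs once $\Lambda$ exceeds an absolute constant. The results hold for equitable 2-colouring, NAE-SAT and SAT.

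## 1. Introduction

A basic hypergraph partitioning problem is to split the vertices into two parts so that every edge meets both. Its signed versions are not-all-equal satisfiability (NAE-SAT) and satisfiability (SAT). On random inputs, all three become hard for known algorithms long before their solutions disappear.

### Uniform hypergraphs and the algorithmic barrier

Suppose that all constraints have a large size $k$, and that a fixed assignment violates $qn$ of them in expectation. Solutions exist up to $q\approx\ln2$, and much finer results are known (Achlioptas and Moore, 2006; Coja-Oghlan and Panagiotou, 2012; Achlioptas and Vorobyev, 2026).

Known algorithms stop much earlier. The colouring algorithm of Achlioptas, Kim, Krivelevich and Tetali (2002) reaches $q=\Theta(1/k)$. For SAT, Coja-Oghlan (2010) reaches $q=(1-o(1))\ln k/k$, which is where the solution space shatters (Achlioptas and Coja-Oghlan, 2008).

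Lower bounds are known for algorithms whose output is stable under small changes of the input. Gamarnik and Sudan (2017) ruled out a class of sequential local algorithms for NAE-SAT at $q$ of order $\ln^2k/k$. Bresler and Huang (2021) ruled out low-degree polynomials for SAT above approximately $4.911\ln k/k$. Huang and Sellke (2025) strengthened the conclusion at that density to degree $o(n)$ and vanishing success probability.

### Non-uniform hypergraphs

Ghoshdastidar and Dukkipati (2017) modelled a non-uniform hypergraph as a superposition of uniform layers with unrelated densities. They ended by asking about algorithmic barriers in such hypergraphs, and noted that the work on 2-colourability and satisfiability was confined to the uniform case.

For planted communities, the Kesten–Stigum bound has since been attained by Fernandez, Stephan and Zhu (2026). For colouring, the closest work is by Ryn and Kozik (2026). They show that uniform bounds persist to leading order when sizes are mixed. They also observe that different sizes obstruct their algorithm at different moments, so that mixing can help it. We know of no earlier answer to the following.

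*Question:* Which function of the layer densities determines the algorithmic barrier?

### Contributions

We show that the answer is the quantity $\Lambda$ in the abstract. A constraint of size $K$ competes with all smaller constraints, even polynomially smaller ones, but not with much larger ones.

We first give an algorithm that succeeds for $\Lambda\le1-\varepsilon$. The number and spread of the sizes are unrestricted, provided that the smallest is large. It combines the safe flips of Coja-Oghlan (2010) with the short-clause rule of Chvátal and Reed (1992). The new feature is that safety is defined relative to the size of the constraint being repaired.

We then prove a lower bound for stable algorithms. It matches the algorithm when the sizes occupy few dyadic scales, and is within an absolute constant factor for every mixture. It cannot be obtained layer by layer, since it applies to instances in which every layer is easy by itself.

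The proof uses the overlap gap method (Gamarnik and Sudan, 2017; Gamarnik, Jagannath and Wein, 2020; Wein, 2022). From Bresler and Huang (2021) we take the idea of comparing, along a sequence of solutions, the entropy of each solution with the new constraints that it excludes. From Huang and Sellke (2025) we take the use of a reversible chain of instances. Our contribution is a selection of the sequence by last exits at all scales. We encode each flipped vertex by how recently it was last flipped, in the spirit of move-to-front coding (Bentley, Sleator, Tarjan and Wei, 1986). The same recency determines the sizes at which the flip excludes new constraints.

### Organization

Section 2 gives the algorithm and Section 3 the random model. Section 4 states the main results and derives them from a series of lemmas. Section 5 treats special cases, and Section 6 discusses limitations. The lemmas are proved in the appendices.

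### Notations

The vertex set is $V=\{1,\dots,n\}$, with $n$ even. The *density* of $S\subseteq V$ is $|S|/n$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with the sizes and densities fixed. An *octave* is an interval $(2^{i-1},2^i]$ with $i\ge1$.

## 2. A Sequential Repair Algorithm

An *assignment* is a vector $\sigma\in\{\pm1\}^V$, and a *pattern* on $S\subseteq V$ is a map $S\to\{\pm1\}$. A *constraint* with support $S$ has size $|S|$. In our three problems it consists of:

- **COL:** the two constant patterns on $S$, so that it is a hyperedge;
- **NAE:** a pair of opposite patterns on $S$;
- **SAT:** a single pattern on $S$.

An assignment *violates* a constraint if it extends one of its patterns. In COL, $\sigma$ is *admissible* if $\sum_v\sigma_v=0$. In NAE and SAT, every assignment is admissible. A *$\delta$-solution* is an admissible assignment violating at most $\delta n$ constraints, and a *solution* is a $0$-solution.

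Fix $\varepsilon\in(0,1/2)$. Let $\kappa_1$ be the smallest size and put $\kappa_{i+1}=\kappa_i^{1+\varepsilon/2}$. *Band* $i$ consists of the sizes in $[\kappa_i,\kappa_{i+1})$. Each constraint of band $i$ receives an independent uniform *arrival time* in $(i-1,i)$. We call this interval *stage* $i$.

The algorithm maintains an assignment $\sigma$ and a set of *frozen* vertices, whose values never change again. The other vertices are *free*. Flipping a vertex also freezes it. We need four further terms.

- A pattern is *live* if it agrees with $\sigma$ on all its frozen vertices.
- To *secure* a satisfied constraint is to freeze at most two of its vertices, one at a time, so that none of its patterns is live. It then remains satisfied.
- A *$j$-obstacle* for a free vertex $v$ is an arrived constraint of band at most $j$ that contains $v$ and would become violated if $v$ were flipped. When securing it, we freeze $v$ first.
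- A constraint is *due* if (i) it has arrived and is violated, or (ii) it has a live pattern and at most two free vertices.

A constraint joins a queue when it first becomes due. This is checked after every arrival and every freezing.

**Algorithm 1.** Start with an admissible $\sigma$ and all vertices free. Process the arrivals in order, emptying the queue after each one. In stage $i$, serve a queued constraint $e$ of band $j$ as follows.

1. If $e$ is satisfied, secure it and end the service.
2. While $e$ has at least three free vertices and the first of them has a $j$-obstacle, secure one such obstacle.
3. Flip the first free vertex of $e$, and secure $e$. If there is no free vertex, report failure.
4. In COL, restore the balance. Draw uniform random vertices, ignoring all but free vertices of the colour gained in Step 3. If the drawn vertex has an $i$-obstacle, secure the obstacle and draw again. Otherwise flip the vertex and end the service.

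Output $\sigma$ after the last stage.

If the algorithm does not fail, its output is a solution.

## 3. Random Non-Uniform Instances

### 3.1. The model

A *profile* is a finite sequence $q=(q_2,\dots,q_M)$ of nonnegative numbers. Its *sizes* are the $k$ with $q_k>0$. In the random instance $\Phi$, each possible constraint of size $k$ is present independently with probability $p_k$. We choose $p_k$ so that an admissible assignment violates $q_kn$ constraints of size $k$ in expectation.

There are then about $2^kq_kn$ constraints of size $k$ in SAT, and about $2^{k-1}q_kn$ in COL and NAE. For COL, this is the model of Ghoshdastidar and Dukkipati (2017) without a planted partition.

We call $kq_k$ the *load* of size $k$. It is asymptotically the expected number of constraints of that size that become violated when a given vertex is flipped. Put
$$D(K)=\sum_{k\le K}kq_k,\qquad \Lambda=\max_{K\ge2}\frac{D(K)}{\ln K}.$$
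Let $N(K)$ be the number of octaves containing a size that is at most $K$.

Informally, a fraction $e^{-D(K)}$ of the vertices can be flipped without harming a constraint of size at most $K$. A violated constraint of size $K$ typically contains such a vertex when $D(K)$ is well below $\ln K$.

### 3.2. Stable and low-degree algorithms

In SAT, let $\operatorname{dist}(\sigma,\tau)$ be the density of the set on which $\sigma$ and $\tau$ differ. In COL and NAE, take the smaller of this density and its complement.

Let $\Phi^\rho$ be obtained from $\Phi$ by resampling each constraint indicator independently with probability $\rho$. An algorithm is *stable* if, for some $\rho=\rho_n\to0$ with $\rho n\to\infty$, the distance between its outputs on $\Phi$ and $\Phi^\rho$ tends to zero in probability. Both runs use the same random seed.

A *polynomial algorithm* is a map $f(\Phi)\in\mathbb R^n$ whose coordinates are polynomials in the constraint indicators, with $\mathsf E\|f\|_2^2=O(n)$. Its coefficients may depend on an independent seed. It *$\delta$-solves* $\Phi$ if some $\delta$-solution $\sigma$ has $\sigma_vf_v\ge1$ for all but $\delta n$ vertices.

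## 4. The Algorithmic Barrier

### 4.1. The main results

All statements apply to COL, NAE and SAT.

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is $k_0$ with the following property. If all sizes are at least $k_0$ and $\Lambda\le1-\varepsilon$, then Algorithm 1 finds a solution in time $O(n\ln n)$ with probability $1-o(1)$.*

*Moreover, for every $\delta>0$, a polynomial algorithm of bounded degree $\delta$-solves $\Phi$ with probability at least $1-\delta$ for all large $n$.*

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$ there is $C$ with the following property. Suppose that, for some $K\ge2$,*
$$D(K)\ge(1+\varepsilon)\ln K+C\,N(K).\tag{1}$$
*Then there are $\delta,c>0$, depending on $\varepsilon$ and the profile, such that for all large $n$, every map $\mathcal A$ from instances to assignments, and every $\rho\in[1/n,\delta]$,*
$$\mathsf P\left(\begin{array}{c}\mathcal A(\Phi)\text{ and }\mathcal A(\Phi^\rho)\text{ are $\delta$-solutions of their inputs,}\\ \text{and }\operatorname{dist}(\mathcal A(\Phi),\mathcal A(\Phi^\rho))\le\delta\end{array}\right)\le e^{-c\rho n}.\tag{2}$$
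*Consequently, every stable algorithm finds a $\delta$-solution with probability $o(1)$. Every polynomial algorithm of degree $o(n)$ likewise $(\delta/3)$-solves $\Phi$ with probability $o(1)$.*

Call a profile *easy* if the conclusions of Theorem 4.1 hold, and *hard* if those of Theorem 4.2 hold. No profile is both, because each theorem includes a statement about polynomial algorithms.

**Corollary 4.3.**

*(a) For every $\varepsilon\in(0,1/2)$ and $r$ there is $k_0$ such that a profile whose sizes are at least $k_0$ and lie in at most $r$ octaves is easy if $\Lambda\le1-\varepsilon$, and hard if $\Lambda\ge1+\varepsilon$.*

*(b) There is an absolute constant $C_*$ such that every profile with $\Lambda\ge C_*$ is hard.*

For (a), apply Theorem 4.2 with $\varepsilon/2$ and take $(\varepsilon/2)\ln k_0\ge Cr$. The same argument works whenever $N(K)/\ln K$ is uniformly small. For (b), use $N(K)\le3\ln K$.

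### 4.2. Proof of Theorem 4.1

Put $T_i=\kappa_i^{1-\varepsilon/2}$. The total load of bands $1,\dots,i$ is at most
$$(1-\varepsilon)\ln\kappa_{i+1}\le\ln T_i.\tag{3}$$

The work triggered by one arrival is a *cascade*. Its *length* is the number of tests for obstacles, freezings and draws that it makes. A constraint is *revealed* when it joins the queue or is selected as an obstacle. A vertex is *exposed* when it is drawn, or when a constraint containing it is revealed.

A *collision* is a repeated exposure of a free vertex within one cascade. The vertex whose test or freezing reveals a constraint does not count for this purpose. A service is *clean* if it freezes no vertex at which a collision has occurred.

For the analysis, we stop if more than $n/100$ vertices are frozen, if a cascade exposes more than $n^{0.1}$ vertices, or if a cascade has two collisions. In stage $i$, define
$$w_j=100\,T_i\prod_{j<m\le i}(4\ln\kappa_m),\qquad 0\le j\le i.$$
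A queued constraint has weight $7$ if it is satisfied. It has weight $w_j$ if it is violated, lies in band $j\le i$, and has at least half of its vertices free. Every other queued constraint has weight $w_0$.

**Lemma 4.4.** *Consider the service of a constraint of weight $w$. Let $X$ be the number of vertices that it freezes plus the weight that it adds to the queue. Then*
$$\mathsf E[X\,\mathbf 1\{\text{clean}\}\mid\text{past}]\le0.6\,w.$$

Thus cascades are subcritical, although repairing a small constraint may break many larger ones.

**Lemma 4.5.** *Conditionally on the past, the length of each cascade and the number of constraints that it reveals have uniform exponential tails. With probability $1-o(1)$, the analysis is never stopped, the algorithm does not fail, and the cascades have total length $O(n)$.*

A vertex is tested at most once and frozen at most once. Each operation needs only the constraints containing that vertex, and sorting the arrivals takes time $O(n\ln n)$. This proves the first assertion.

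**Lemma 4.6.** *For every $\delta>0$ there is a randomized map $g(\Phi)\in\{\pm1\}^n$ that, with probability $1-o(1)$, agrees with a $\delta$-solution on all but $\delta n/2$ vertices, and satisfies*
$$\sum_e p_{|e|}\,\mathsf E\|g(\Phi\cup\{e\})-g(\Phi\setminus\{e\})\|_2^2=O(n).\tag{4}$$

Expand $g$ in the biased Fourier basis. The left side of (4) bounds $\mathsf E\sum_S|S|\,\|\hat g(S)\|_2^2$. Hence its truncation $g^{\le d}$ to degree $d$ satisfies $\mathsf E\|g-g^{\le d}\|_2^2=O(n/d)$. By Markov's inequality, $f=2g^{\le d}$ proves the second assertion when $d$ is a large constant. ∎

### 4.3. Proof of Theorem 4.2

The proof has four steps.

1. We find a size $K$ below which the load is large in every window of scales ending at $K$.
2. From any slowly moving sequence of assignments, we select $K+1$ members.
3. We show that these members exclude more constraints than their entropy can pay for.
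4. A first moment bound shows that they cannot all be solutions.

Put $\eta=\varepsilon/100$. We choose large constants $a,K_0,C_0$ in this order, depending only on $\varepsilon$, and set $C=2C_0+2$. In particular, $a$ is an integer with
$$\sum_{i\ge0}a^2\,8^{i+1}\exp(-a2^{\eta i}/4)\le\eta/2.\tag{5}$$

**Lemma 4.7.** *Under (1), we can discard some sizes and choose a new $K=2^J$ so that all remaining sizes are at most $K$, and the loads $d_m$ of the octaves $I_m=(2^{-m-1}K,2^{-m}K]$ satisfy*
$$d_0\ge C_0,\qquad d_m\le\eta^{-2}2^{\eta m}d_0,\qquad \sum_{m<j}d_m\ge(1+50\eta)\,j\ln2\quad(1\le j\le J).\tag{6}$$

From now on we use only the remaining sizes, although $\mathcal A$ may see the whole instance. If $K<K_0$, then $\sum q_k\ge C_0/K_0\ge3$. For small $\delta$, a Chernoff bound and a union bound then show that $\delta$-solutions exist with probability at most $e^{-n}$, which gives (2). So assume $K\ge K_0$.

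Let $T=\lceil2aK^2/\rho\rceil$. Let $\sigma_0,\dots,\sigma_T$ be any admissible assignments with consecutive distances at most $\delta$. Define
$$\Delta(s,t)=\operatorname{dist}(\sigma_s,\sigma_t)+\rho|s-t|/K.$$
We select times $0=t_0<\dots<t_K$, and call $(t_\ell,\sigma_{t_\ell})$ *member* $\ell$.

**New constraints.** Suppose that members $0,\dots,\ell-1$ have been selected, and let $t\ge t_{\ell-1}$. Choose $e$ uniformly among the possible constraints of size $k$ violated by $\sigma_t$. Give it an independent integer age, which is at least $s$ with probability $(1-\rho)^s$.

Member $\ell'$ *covers* $e$ if it violates $e$ and $t-t_{\ell'}$ is at most the age. Let $\nu_k(t)$ be the probability that none of the selected members covers $e$.

**Selection.** Put $j_*=\lfloor(1-3\eta)J\rfloor$. For $0\le j\le j_*$, let
$$L_j=a^2\,2^{\lceil(1+2\eta)j\rceil},\qquad R_j=a2^j/K.$$
A *$j$-epoch* is a block of indices $\ell$ with a common value of $\lfloor\ell/L_j\rfloor$. Epochs are nested. An index $\ell\ge1$ is a *jump of level $j$* if $j\le j_*$ is largest with $L_j\mid\ell$. If $L_0\nmid\ell$, it is *ordinary*.

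- If $\ell$ is ordinary, $t_\ell$ is the first time after $t_{\ell-1}$ with $\sum_{k\in I_0}q_k\nu_k(t)\ge\eta d_0/K$.
- If $\ell$ is a jump of level $j$, then $t_\ell-1$ is the *last* time within $\Delta$-distance $R_j$ of an earlier member.

The *parent* of member $\ell$ is an earlier member nearest to it in $\Delta$. Let $F_\ell$ be a smallest set whose flipping turns the parent into member $\ell$, up to a global sign in COL and NAE.

For a given $\ell$, let $V_j$ be the union of the sets $F_{\ell'}$ over those $\ell'<\ell$ in the $j$-epoch of $\ell$, omitting the first index of that epoch. Then
$$\varnothing=:V_{-1}\subseteq V_0\subseteq\dots\subseteq V_{j_*}\subseteq V_{j_*+1}:=V.$$

**Lemma 4.8.** *For small $\delta$, the selection ends by time $T$ and has the following properties.*

*(a) If $\ell$ is ordinary, its parent is within $\Delta$-distance $R_0$, and $\sum_{k\in I_0}q_k\nu_k(t_\ell)\le2\eta d_0/K$. If $\ell$ is a jump of level $i$, its parent is within $\Delta$-distance $2R_i$.*

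*(b) If $\ell$ is not first in its $j$-epoch, its parent lies in that epoch.*

*(c) For $j\le j_*$, the density of $V_j$ is at most $4a^32^{(1+2\eta)j}/K$.*

The next lemma links recency to size. The longer a vertex has been untouched, the more octaves are affected by its flip.

**Lemma 4.9.** *Let $j\le j_*$, and let $U\subseteq F_\ell\setminus V_j$ have density $y$. If $k\in I_m$ with $m\le(1-\eta)j$, then*
$$\nu_k(t_\ell)\ge ky\,(1-\eta-ky).$$

Put $v_j=4a^32^{(1+4\eta)j}/K$. This bounds the density of $V_j$ for all $j\le j_*+1$, since $v_{j_*+1}\ge1$. Let $x_j$ be the density of $F_\ell\cap(V_j\setminus V_{j-1})$. The *cost* and *entropy* of member $\ell$ are
$$c_\ell=\sum_kq_k\nu_k(t_\ell),\qquad h_\ell=\sum_{j=0}^{j_*+1}x_j\ln\frac{\mathrm e\,v_j}{x_j}.$$

**Lemma 4.10.** *For large $n$, $\ \sum_{\ell=1}^K(c_\ell-h_\ell)\ge3$.*

These three lemmas are deterministic. Now let $\Phi_0,\dots,\Phi_T$ be the stationary Markov chain with $\Phi_{t+1}=\Phi_t^\rho$.

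**Lemma 4.11.** *For small $\delta$ and large $n$, the probability that there exist $\delta$-solutions $\sigma_t$ of $\Phi_t$, for $0\le t\le T$, with consecutive distances at most $\delta$, is at most $e^{-n}$.*

Let $\beta$ be the probability in (2). We use the inequality of Blakley and Roy (1965): if $W$ is a symmetric matrix with nonnegative entries and $u$ is a nonnegative unit vector, then
$$\langle u,W^Tu\rangle\ge\langle u,Wu\rangle^T,$$
where $T$ denotes a positive integer power.

Let $u$ be the square root of the law of $\Phi$. Let $W$ be the symmetrized transition matrix of our reversible chain, with entries set to zero outside the event in (2). The inequality says that this event holds for all $T$ consecutive pairs with probability at least $\beta^T$. Lemma 4.11 gives $\beta^T\le e^{-n}$, which proves (2).

Suppose that an algorithm succeeds with probability $s$. The resampling operator is positive semidefinite, so it succeeds on both $\Phi$ and $\Phi^\rho$ with probability at least $s^2$. This remains true after averaging over a common seed. For a stable algorithm, (2) therefore gives $s=o(1)$.

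For a polynomial algorithm $f$ of degree $d$, the Fourier expansion gives
$$\mathsf E\|f(\Phi)-f(\Phi^\rho)\|_2^2\le2\rho d\,\mathsf E\|f\|_2^2.$$
Let $\mathcal A$ return a witnessing $(\delta/3)$-solution whenever $f$ succeeds. If both runs succeed and $\|f(\Phi)-f(\Phi^\rho)\|_2^2\le\delta n$, the witnesses are at distance at most $2\delta/3+\delta/4<\delta$. Hence $s^2\le e^{-c\rho n}+O(\rho d)$. For $1\le d=o(n)$, take $\rho=(nd)^{-1/2}$. ∎

## 5. The Barrier in Special Cases

In this section the smallest size $k$ is large, and boundaries are understood up to an error that vanishes as $k\to\infty$.

### 5.1. Uniform instances

For a single size, $\Lambda=kq_k/\ln k$. The barrier is at $2^k\ln k/k$ clauses per variable for SAT. It is at $2^{k-1}\ln k/k$ constraints per vertex for NAE-SAT and equitable colouring. In our model, the constant $4.911$ of Bresler and Huang (2021) is thus replaced by $1$.

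### 5.2. Finitely many layers

Let the sizes be $k_1<\dots<k_r$, with $k_j=k^{\beta_j+o(1)}$ and $\beta_1=1$. Write $q_{k_j}=\theta_j\ln k_j/k_j$, so that $\theta_j$ measures layer $j$ in units of its own barrier. By Corollary 4.3, the easy region is the polytope
$$\beta_1\theta_1+\dots+\beta_j\theta_j<\beta_j\qquad(1\le j\le r),$$
and every point outside its closure is hard.

*Example 1.* For sizes $k$ and $\lceil k\ln k\rceil$, the condition is $\theta_1+\theta_2<1$. An unbounded ratio between the sizes gives no advantage.

*Example 2.* For sizes $k$ and $k^2$, the conditions are $\theta_1<1$ and $\theta_1/2+\theta_2<1$. At $\theta_1=\theta_2=0.9$, each layer is easy and their union is hard.

*Example 3.* The corollary also covers larger separations. For sizes $k$ and $2^k$, the conditions are just $\theta_1<1$ and $\theta_2<1$. The instance can be easy although its total load far exceeds $\ln k$.

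### 5.3. Power-law profiles

Let $q_m=\theta/m^2$ for $k\le m\le M$, where $\ln M/\ln k\to\infty$. Then $\Lambda\to\theta$. The profile is easy for $\theta<1$ and hard for $\theta>C_*$. Every octave in the range is occupied, and our two bounds do not meet.

## 6. Conclusion

The cumulative load, compared with the logarithm of the size, governs the algorithmic barrier in non-uniform instances.

### Note on optimality

Theorem 4.2 concerns stable and low-degree algorithms, not all polynomial-time algorithms. For low-degree algorithms, our threshold is asymptotically exact when the sizes occupy few octaves. For general profiles we determine it only up to an absolute constant.

*Question:* Is the term $C\,N(K)$ in (1) necessary? What is the barrier for the power-law profile?

### Extensions

For COL, the lower bound concerns equitable colourings. An imbalance of order $1/k$ changes the loads of the two colours by constant factors, so unrestricted colouring may have a different threshold. It would also be interesting to let the sizes grow with $n$.

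## Appendix A. Proofs for Section 4.2

### A.1. Proof of Lemma 4.4

When searching for an obstacle, examine the candidates in a fixed order and stop at the first one found. The algorithm then learns only negative information about an unrevealed constraint, namely that it is absent or has its arrival time outside some set. Given the past, unrevealed constraints are independent, and each is present with probability at most $p_k$.

Every revealed constraint is secured, queued or currently being handled. Throughout, $\sigma$ is within one flip of being admissible. We count contributions only until the service is about to test or freeze a vertex with a collision. For large $k_0$, we have three estimates.

*Tests.* No revealed constraint can be an obstacle for the vertex being tested. By (3), the vertex has no $j$-obstacle with probability at least $(1-o(1))/T_j\ge1/(2T_j)$.

*Freezings.* The expected number of constraints of size $k$ that one freezing makes due by rule (ii) is at most
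$$(1+o(1))\,2^kq_k\,k^3\,100^{-(k-3)}\le e^{-k}.$$

*Flips.* A flip violates at most $(1+o(1))kq_k$ unrevealed constraints of size $k$ in expectation. The expected number of these with more than half of their vertices frozen is at most
$$(1+o(1))\,kq_k\,2^k\,50^{-(k/2-1)}\le e^{-k}.$$
The number $50$ allows all frozen vertices to lie in one colour class. If the vertex has passed a test for $j$-obstacles, no arrived constraint of band at most $j$ becomes violated.

Since $\ln\kappa_j=(1+\varepsilon/2)^{j-1}\ln\kappa_1$, we have
$$\frac{w_0}{w_j}=\prod_{m\le j}4\ln\kappa_m\le\exp\big(O_\varepsilon((\ln\ln\kappa_j)^2)\big)\le\kappa_j\qquad(j\ge1).\tag{7}$$
In particular, $w_0\le100\kappa_i^2$. Also,
$$\sum_{m=j+1}^iw_m\ln\kappa_m=\frac14\sum_{m=j}^{i-1}w_m\le\frac{w_j}3.\tag{8}$$

A constraint that becomes due by rule (ii) alone is either satisfied or has not arrived. In the second case its size is at least $\kappa_i$. So each freezing contributes at most
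$$1+14e^{-\kappa_1}+2e^{-\kappa_i}w_0\le2$$
to the expectation of $X$, apart from constraints due by rule (i). The service of a satisfied constraint therefore contributes at most $4\le0.6\cdot7$.

The service of a violated constraint makes at most $10T_i$ freezings in expectation. Indeed, each of Steps 2 and 4 makes at most $2T_i$ unsuccessful tests in expectation, and each such test causes at most two freezings. A queued constraint of band greater than $i$ has at most two free vertices, so it needs no tests in Step 2.

Only the flip in Step 3 can make constraints due by rule (i). If $w=w_0$, then (8) bounds the total by
$$20T_i+w_0/3+2e^{-\kappa_1}w_0\le0.6w_0.$$
If $w=w_j$ with $j\ge1$, Step 2 ends without a successful test with probability at most
$$(1-1/(2T_j))^{\kappa_j/2-2}\le\exp(-\kappa_j^{\varepsilon/2}/5).$$
By (7) and (8), the total is then at most
$$20T_i+w_j/3+\big(2e^{-\kappa_j}+\exp(-\kappa_j^{\varepsilon/2}/5)\big)w_0\le0.6w_j.\qquad∎$$

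### A.2. Proof of Lemma 4.5

In any service, Steps 1–3 have bounded length. The length of Step 4 has a geometric tail, since each draw is unexposed, usable and free of obstacles with probability bounded away from zero. Each operation reveals at most a sum of independent Bernoulli variables with bounded mean. Thus the increments of the queue weight have uniformly bounded exponential moments.

By Lemma 4.4, the number of frozen vertices plus the queue weight has drift at most $-2$ per service, if the additions made by unclean services are omitted. Before the analysis stops, a cascade has at most one unclean service. The exponential supermartingale bound for a process with negative drift gives the stated tails.

The expected number of unrevealed constraints containing two specified vertices is $O(n^{-1})$. For three specified vertices it is $O(n^{-2})$. A cascade exposing at most $n^{0.1}$ vertices therefore has a collision with probability $O(n^{-0.8})$, and two collisions with probability $O(n^{-1.6})$. By optional stopping, a cascade started by a constraint of weight $w$ freezes at most $w+o(1)$ vertices in expectation.

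In stage $i$, cascades start at rate at most $(1+o(1))n\ln\kappa_i/\kappa_i$, by (3). The calculation used for flips shows that those of weight $w_0$ start at rate at most $2e^{-\kappa_i}n$. The sum of the conditional expected numbers of freezings in stage $i$ is therefore at most
$$n\big(101\,\kappa_i^{-\varepsilon/2}\ln\kappa_i+201\,\kappa_i^2e^{-\kappa_i}\big)\le n\kappa_i^{-\varepsilon/3},$$
up to $o(n)$ in probability. For large $k_0$, $\sum_i\kappa_i^{-\varepsilon/3}<1/200$.

There are $O(n)$ cascades with probability $1-o(1)$, and their conditional variances are bounded. The martingale Chebyshev inequality shows that fewer than $n/100$ vertices are frozen and that the total length is $O(n)$, with probability $1-o(1)$. A union bound excludes the other two reasons for stopping.

Finally, a constraint has at least two free vertices when it joins the queue. Step 2 tests a vertex only when at least three are free. Any other loss of a free vertex requires a collision. With at most one collision, Step 3 always finds a free vertex. ∎

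### A.3. Proof of Lemma 4.6

Give each possible constraint an independent list of $R$ uniform vertices, to be used for the draws in its cascade. Abandon a cascade if it fails or reaches length $R$, and delete its revealed but unsecured constraints. Let $g$ be the resulting output.

In COL, an abandoned cascade leaves at most one uncompensated flip. While the total imbalance is at most $\delta'n$, the preceding estimates change by factors $1+O(\delta')$. They remain valid for small enough $\delta'$.

By the exponential tails, for large $R$ both the imbalance and the number of deleted constraints stay below $\delta'n$ with probability $1-o(1)$. Only deleted constraints can be violated by $g$. Restoring the balance changes at most $\delta'n$ vertices. The degrees have uniformly bounded exponential moments, so for small $\delta'$ these vertices meet fewer than $\delta n/2$ constraints with probability $1-o(1)$. This proves the first claim.

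For (4), we use the increasing-path argument of Nguyen and Onak (2008). Fix a possible constraint $e_0$. Form a graph on $\Phi\cup\{e_0\}$ by joining two constraints if their supports, enlarged by their lists, intersect. A cascade reads and changes data only within distance $R+1$ of its starting constraint. Put $R'=2R+3$.

If adding $e_0$ changes the output at a vertex, there is a sequence $e_0,e_1,\dots,e_m$ such that:

- consecutive terms are within distance $R'$;
- the arrival times of $e_1,\dots,e_m$ increase;
- the vertex lies in the enlarged support of a constraint within distance $R'$ of $e_m$.

Choose a shortest such sequence. Nonconsecutive terms are then more than $R'$ apart, so its order is determined by its set of terms.

The sequence and the final constraint lie in a subtree containing $e_0$ with $O(m+1)$ nodes. The expected number of such subtrees with $s$ nodes is at most $C_1^s$. Indeed, there are at most $4^s$ rooted plane shapes, and each new node has a bounded expected number of choices.

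If there are $r$ stages, the arrival times increase with probability at most $r^m/m!$. The expected number of changed vertices is therefore at most $\sum_mC_2^{m+1}/m!=O(1)$. Since $\sum_ep_{|e|}=O(n)$, this proves (4). ∎

## Appendix B. Proofs for Section 4.3

### B.1. Proof of Lemma 4.7

Write $K'$ for the value in (1), and discard all larger sizes. Put $J'=\lceil\log_2K'\rceil$, $D=D(K')$ and $N=N(K')\ge1$. Then
$$D\ge(1+100\eta)J'\ln2+2C_0N.$$
Let $b_i$ be the load of $(2^{i-1},2^i]$. Discard this octave if $b_i<C_0$, or if $b_i<\eta^22^{-\eta(i-h)}b_h$ for some $h<i$. The discarded load is at most
$$C_0N+\eta^2D\sum_{m\ge1}2^{-\eta m}\le C_0N+2\eta D.$$
The remaining load is thus at least $(1+50\eta)J'\ln2$.

Let $J\ge1$ be smallest such that the remaining load up to $2^J$ is at least $(1+50\eta)J\ln2$. Discard all larger sizes. Minimality gives the third condition in (6). In particular, octave $J$ was retained, which gives the first two. ∎

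### B.2. Proof of Lemma 4.8

We begin with an estimate for covering. Condition on the random constraint $e$, violated by $\sigma_t$, containing a specified vertex $u$. Its other vertices form a uniform subset of $V\setminus\{u\}$ in SAT and NAE. In COL, they form a uniform subset of the rest of the colour class of $u$.

If $\sigma_s$ also violates $e$, then its support lies entirely in the agreement set of $\sigma_s$ and $\sigma_t$, or, in COL and NAE, entirely in their disagreement set. In COL, balance implies that each of these sets meets the two colour classes equally. Hence
$$\mathsf P(\text{a member at time }s\text{ covers }e\mid u\in e)\le(1-\operatorname{dist}(\sigma_s,\sigma_t))^{k-1}(1-\rho)^{t-s}\le e^{-k\Delta(s,t)/2}.\tag{9}$$

Every $i$-epoch except the first begins with a jump of level at least $i$. By the last-exit rule, all times from that jump onwards are more than $R_i$ from all members before the epoch.

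There are at most $a^28^{i+1}$ members before the current $i$-epoch but inside the current $(i+1)$-epoch. For $i=j_*$, the same number bounds all earlier members, since $K\le8^{j_*+1}$.

If $k\in I_m$ with $m\le(1-\eta)j$, then $kR_i/2\ge a2^{\eta i}/4$ for every $i\ge j$. Summing (9) and using (5), we obtain
$$\mathsf P(\text{a member before the current $j$-epoch covers }e\mid u\in e)\le\eta/2.\tag{10}$$
Both (9) and (10) also hold without conditioning, by averaging over $u$.

*(a)* Suppose that $\ell$ is ordinary, and write $Q(t)=\sum_{k\in I_0}q_k\nu_k(t)$. We have $Q(t_{\ell-1})=0$. In one time step, $\nu_k$ changes by at most $k\delta+\rho$. For small $\delta$, the change in $Q$ is therefore at most $\eta d_0/K$, and at its first crossing $Q\le2\eta d_0/K$.

If all earlier members are farther than $R_0$ from $t$, then (9), (10) and (5) give
$$\nu_k(t)\ge1-\eta/2-a^2e^{-a/4}\ge1-\eta\qquad(k\in I_0).$$
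Hence $Q(t)\ge(1-\eta)d_0/K$. It follows that the crossing occurs within $a/\rho+1$ steps, at distance at most $R_0$ from an earlier member.

For a jump of level $i$, the time term in $\Delta$ gives $t_\ell-t_{\ell-1}\le KR_i/\rho+1$. Its parent is within $R_i+2\delta\le2R_i$. All time increments are at most $2aK/\rho$, so the selection ends by time $T$.

*(b)* Such an index is ordinary, or is a jump of level $i<j$. By (a), its parent is within $R_j$. All members before its $j$-epoch are farther away.

*(c)* By (a), the density of $V_j$ is at most
$$L_jR_0+\sum_{i<j}\frac{L_j}{L_i}\,2R_i\le\frac{aL_j}K\Big(1+\frac2{a^2}\sum_{i\ge0}2^{-2\eta i}\Big)\le\frac{2aL_j}K$$
for large $a$. Now use $L_j\le2a^22^{(1+2\eta)j}$. ∎

### B.3. Proof of Lemma 4.9

Fix $u\in U$. By Lemma 4.8(b), the earlier members of the current $j$-epoch are connected by parent links inside that epoch. After a choice of global signs, they all agree with $\sigma_{t_\ell}$ outside $V_j\cup F_\ell$, and all disagree with it at $u$.

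In SAT, none of them can cover a constraint containing $u$. In COL and NAE, they can do so only if its whole support lies in $V_j\cup F_\ell$. By Lemma 4.8, this set has density at most
$$4a^3K^{-\eta}+2aK^{-3\eta}\le\eta/4,$$
provided that $K_0$ is large. Conditionally on $u\in e$, the probability of this event is at most $\eta/2$. Together with (10), this gives
$$\mathsf P(e\text{ is not covered}\mid u\in e)\ge1-\eta.$$

In all three problems, $\mathsf P(u\in e)=k/n$, and $\mathsf P(u,u'\in e)\le2k^2/n^2$ for $u\ne u'$. Apply the Bonferroni inequality to the events $\{u\in e,\ e\text{ is not covered}\}$ for $u\in U$. It gives $\nu_k(t_\ell)\ge(1-\eta)ky-(ky)^2$. ∎

### B.4. Proof of Lemma 4.10

Set $g_0=0$ and, for $1\le j\le j_*+1$, put
$$g_j=\sum_{m\le(1-\eta)(j-1)}d_m.$$
By (6), $g_j\ge(1+48\eta)(j-1)\ln2$. For a given member, write $G=\sum_jx_jg_j$ and $x=\sum_jx_j$.

We use $z\ln(\mathrm e/z)\le wz+\mathrm e^{-w}$, with $z=Kx_j$ and $w=\eta j$. This gives
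$$h_\ell\le\sum_jx_j\big((1+4\eta)j\ln2+\eta j+\ln(4a^3)\big)+\frac1K\sum_j\mathrm e^{-\eta j}.$$
Consequently, for a constant $A$ depending only on $a$ and $\eta$,
$$h_\ell\le(1-20\eta)G+A(x+1/K).\tag{11}$$

For $k\in I_m$, let $y_k$ be the sum of the $x_j$ with $j\ge1$ and $m\le(1-\eta)(j-1)$. Lemma 4.9 gives
$$\nu_k(t_\ell)\ge ky_k(1-\eta-ky_k),\qquad\text{while}\qquad\sum_kkq_ky_k=G.\tag{12}$$

*Ordinary members.* The set $F_\ell\setminus V_0$ has density at most $3\eta/K$. Otherwise, apply Lemma 4.9 to a subset of density $3\eta/K-o(1)$. This gives
$$\sum_{k\in I_0}q_k\nu_k(t_\ell)\ge3\eta(1-4\eta)d_0/K-o(1),$$
contradicting Lemma 4.8(a).

Thus $ky_k\le3\eta$ for every $k$, and (12) gives $c_\ell\ge(1-4\eta)G$. Also $c_\ell\ge\eta d_0/K$ and $x\le a/K$. By (11), for large $C_0$,
$$c_\ell-h_\ell\ge16\eta c_\ell-A(a+1)/K\ge8\eta^2d_0/K.\tag{13}$$

*Jumps.* For a jump of level $i$, we have $x\le2a2^i/K$. So $ky_k\le3\eta$ in every octave $I_m$ with $2^m\ge a2^i/\eta$. By (6), the total load of the other octaves is at most $B(a2^i)^\eta d_0$, where $B$ depends only on $\eta$. Omitting them in (12) gives
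$$c_\ell\ge(1-4\eta)G-xB(a2^i)^\eta d_0.$$
Take $C_0\ge A$. By (11),
$$h_\ell-c_\ell\le(2B+3)(a2^i)^{1+\eta}d_0/K.$$

There are at most $K/L_i$ jumps of level $i$. Their total loss, over all levels, is at most
$$(2B+3)\,a^{\eta-1}d_0\sum_{i\ge0}2^{-\eta i}\le\eta^2d_0$$
for large $a$.

At least $K/2$ members are ordinary. By (13), the net sum is at least $3\eta^2d_0$, which is at least $3$ for large $C_0$. ∎

### B.5. Proof of Lemma 4.11

Fix a possible outcome of the selection, consisting of $K+1$ times and assignments with their parent links. Let $Z$ count the possible constraints that are present at the time of some member and violated by that member. This is a sum of independent Bernoulli variables.

Suppose that a constraint of size $k$ is violated at the selected times $s_1<\dots<s_b$. By the Markov property, it is absent at all of them with probability
$$(1-p_k)\prod_{i=2}^b\Big(1-p_k\big[1-(1-\rho)^{s_i-s_{i-1}}\big]\Big).$$
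Since $p_k=o(1)$ and $b\le K+1$, the definition of $\nu_k$ gives
$$\mathsf EZ\ge(1-o(1))\,n\sum_{\ell=1}^Kc_\ell.$$

If all members are $\delta$-solutions, then $Z\le(K+1)\delta n$. For $\lambda>0$, this has probability at most
$$\exp\big(\lambda(K+1)\delta n-(1-e^{-\lambda})\,\mathsf EZ\big).$$
We have $\sum c_\ell\le K\sum q_k$. So we can choose $\lambda$ large and then $\delta$ small, uniformly over all outcomes, to make this probability at most
$$\exp\Big(n-n\sum_\ell c_\ell\Big)\le\exp\Big(-2n-n\sum_\ell h_\ell\Big).\tag{14}$$
The last step is Lemma 4.10.

Group the outcomes by their times, parents, global signs, and the numbers $x_j$ of each member. Since $T=O(n)$, there are $n^{O(1)}$ groups. Each $h_\ell$ is constant within a group.

There are at most $2^n$ choices for the first assignment. The earlier sets $F_{\ell'}$ determine the sets $V_j$. Hence the number of choices for $F_\ell$, which determines member $\ell$, is at most
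$$\prod_j\binom{|V_j|}{x_jn}\le e^{nh_\ell}.$$
Summing (14) over all outcomes gives $n^{O(1)}2^ne^{-2n}\le e^{-n}$. ∎
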